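\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{{\rm D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\beps}{\bm\varepsilon}
\newcommand{\bsig}{\bm\sigma}

\begin{document}
\begin{frontmatter}
\title{Continuous shape differentiability of planar structural hemivariational inequalities with arbitrary semiconvex friction potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study shape sensitivity for a plane elastic body in bilateral frictional contact with a rigid foundation. The friction law is the Clarke subdifferential of an arbitrary semiconvex potential of at most quadratic growth, so it may have dense jumps and a Cantor part. Tan, Feng and Zhu computed the Eulerian derivative of the energy under a smallness condition. We consider straight contact boundaries near which the material is homogeneous and isotropic and the body force is analytic. We prove that the displacement itself is then a continuously Fr\'echet differentiable function of the shape, with values in $H^1$, unless slip and friction stress are both constant along a whole contact segment. The material derivative solves a linear problem with an explicit measure as friction coefficient. Consequently, general shape functionals are of class $C^1$, the energy is of class $C^2$ for smooth data, and regularized shape gradients converge in norm. The smallness condition can be replaced by injectivity of the linearized problem. An example shows that the exceptional states must be excluded and that analyticity cannot be relaxed to $C^\infty$ regularity.
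\end{abstract}
\end{frontmatter}

\section{Introduction}
Gradient methods for the design of contact structures need derivatives of the cost with respect to the shape. With friction the state equation is not smooth, and one expects at best one-sided derivatives that are nonlinear in the direction. For the convex Tresca law, such derivatives were studied by duality in \cite{SZ88} and by twice epi-differentiability in \cite{ABCJ,BCJ}, in each case under additional assumptions. The polyhedricity needed in the dual approach fails in general \cite{CW}. Computations are therefore often based on penalized or regularized laws \cite{MAJ,CD}. For obstacle problems, limits of regularized shape derivatives were considered in \cite{LSW}, and subsequential limits of derivatives of solution maps were described by capacitary measures in \cite{RW,AW}.

Nonmonotone friction leads to hemivariational inequalities \cite{MOS}, for which less is known. Tan, Feng and Zhu \cite[Theorem 1]{TFZ} obtained the Eulerian derivative of the potential energy for semiconvex friction potentials satisfying a smallness condition. They point out that their analysis is confined to the energy \cite[Remark 4.1]{TFZ}. They treat other functionals by regularization, and prove convergence of the regularized derivative for the energy only. Szafraniec \cite{Sz} proved directional differentiability for piecewise $C^2$ potentials in a distributed $L^2$ model, which does not cover elliptic operators.

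In this paper we differentiate the state, and hence general functionals, with no second-order assumption on the potential. We work in the plane with a friction law independent of position. The contact boundary consists of segments, near which the material is homogeneous and isotropic and the body force is analytic. This setting is narrower than that of \cite[Theorem 1]{TFZ}, but it includes the data of both shape optimization experiments in \cite[Section 6.1]{TFZ}. Theorem \ref{thm1} shows that, apart from one explicit degenerate case, the state is a $C^1$ function of the shape. In particular, its derivative is linear in the direction, without any strict complementarity assumption. The theorem also applies to non-unique solutions, provided the linearized problem is injective. Theorem \ref{thm2} gives the gradient of a general functional and the Hessian of the energy. Theorem \ref{thm3} justifies regularization for general functionals.

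The proof uses the tangential derivative of the state, which is a particular solution of the linearized problem near the contact boundary. We show that an associated harmonic function has a fixed sign near every contact point outside a discrete set. This particular solution then determines the linearized friction term. The sign property is in the spirit of the finiteness theorems for planar thin obstacle problems \cite{Lewy,DSV}. The passage to the limit adapts the oscillating test functions used for relaxed Dirichlet problems in \cite{DG}. A weight $1/|\nabla u|$ similar to ours occurs for the $L^1$ norm on $H_0^1$ in \cite{CM}.

Section \ref{sec2} sets up the model and a convex auxiliary problem. Section \ref{sec3} contains the sensitivity analysis of the state. General functionals and regularization are treated in Section \ref{sec4}. Section \ref{sec5} gives two examples, the second of which shows that the hypotheses of \cite{TFZ} alone do not yield a material derivative. Conclusions follow in Section \ref{sec6}, and a semicontinuity lemma is proved in the Appendix.

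\section{Modelling shape design problems with a general friction potential}\label{sec2}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain. Up to a null set, its boundary consists of disjoint relatively open parts: a clamped part $\Gamma_D\ne\emptyset$, a loaded part $\Gamma_N$, a contact part $\Gamma_C$ and a free part $\Gamma$. Write $v_\nu=\bm v\cdot\bm\nu$ and $v_\tau=\bm v\cdot\bm\tau$ for the normal and tangential components, and equip
\[
\bm V_1=\{\bm v\in H^1(\Omega)^2:\ \bm v=\bm 0\text{ on }\Gamma_D,\ v_\nu=0\text{ on }\Gamma_C\}
\]
with the $H^1$ norm $\|\cdot\|_1$. The elasticity tensor $\mathbb C\in C^1(\R^2)$ has the usual symmetries and is uniformly positive definite, and $\bsig(\bm v)=\mathbb C\beps(\bm v)$. Let $\bm f\in H^1(\R^2)^2$ and $\bm g_N\in L^2(\Gamma_N)^2$. The following assumptions hold throughout Sections \ref{sec2}--\ref{sec4}.
\begin{itemize}
\item[(H1)] The potential $j_\tau:\R\to\R$ is such that $\phi(s)=j_\tau(s)+\alpha s^2/2$ is convex for some $\alpha\ge0$, and $|\partial\phi(s)|\le c_0(1+|s|)$.
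\item[(H2)] $\Gamma_C$ is a finite union of disjoint open segments. In a neighborhood of each segment, $\mathbb C$ is constant and isotropic and $\bm f$ is real analytic.
\end{itemize}
For a potential independent of position, (H1) restates the growth and relaxed monotonicity conditions of \cite{TFZ}.

Let $\Theta$ be the space of fields $\bm\theta\in W^{1,\infty}(\R^2)^2$ vanishing on $\Gamma_D\cup\Gamma_N\cup\Gamma_C$, with $\|\bm\theta\|=\sup|\bm\theta|+{\rm Lip}\,\bm\theta$. For $\|\bm\theta\|<1/4$ put $F_\theta=I+\bm\theta$ and $\Omega_\theta=F_\theta(\Omega)$. With $\hat{\bm v}=\bm v\circ F_\theta^{-1}$, define
\[
a_\theta(\bm u,\bm v)=\int_{\Omega_\theta}\bsig(\hat{\bm u}):\beps(\hat{\bm v}),\qquad
L_\theta(\bm v)=\int_{\Omega_\theta}\bm f\cdot\hat{\bm v}+\int_{\Gamma_N}\bm g_N\cdot\bm v,\qquad a=a_0 .
\]
The hemivariational inequality on $\Omega_\theta$, transported to $\Omega$, reads: find $\bm u\in\bm V_1$ such that
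\begin{equation}\label{hvi}
a_\theta(\bm u,\bm v)+\int_{\Gamma_C}j_\tau^0(u_\tau;v_\tau)\ge L_\theta(\bm v)\quad\forall\,\bm v\in\bm V_1.
\end{equation}
Here $j_\tau^0(s;s')=\phi'(s;s')-\alpha ss'$ is the Clarke derivative. The potential energy is
\[
\mathcal E(\bm\theta,\bm v)=\tfrac12a_\theta(\bm v,\bm v)-L_\theta(\bm v)+\int_{\Gamma_C}j_\tau(v_\tau).
\]
The smallness condition of \cite{TFZ} implies that
\begin{equation}\label{small}
a(\bm v,\bm v)-\alpha\int_{\Gamma_C}v_\tau^2\quad\text{is coercive on }\bm V_1 .
\end{equation}
We do not assume \eqref{small} unless we say so.

By standard shape calculus \cite[Chapter 5]{HP}, $a_\theta$ and $L_\theta$ are $C^1$ functions of $\bm\theta$. They are $C^2$ if $\mathbb C\in C^2$ and $\bm f\in H^2$. Define $\Lambda(\bm\theta,\bm u)=\partial_\theta[L_\theta-a_\theta(\bm u,\cdot)]:\Theta\to\bm V_1^*$. In particular,
\begin{align*}
\langle\Lambda(\bm 0,\bm u)\bm V,\bm v\rangle=\int_\Omega&\Big[\big(\bm f\cdot\bm v-\bsig(\bm u):\beps(\bm v)\big)I+\D\bm u^T\bsig(\bm v)+\D\bm v^T\bsig(\bm u)\Big]:\D\bm V\\
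&+\D\bm f\,\bm V\cdot\bm v-(\nabla\mathbb C\cdot\bm V)\beps(\bm u):\beps(\bm v).
\end{align*}

We remove the nonconvexity by a term of finite rank. There are $\bm e_1,\dots,\bm e_M\in C_c^\infty(\Omega)^2$ such that, with $P\bm v=(\int_\Omega\bm e_i\cdot\bm v)_{i\le M}$, the form
\[
b_\theta(\bm u,\bm v)=a_\theta(\bm u,\bm v)-\alpha\int_{\Gamma_C}u_\tau v_\tau+P\bm u\cdot P\bm v
\]
is uniformly coercive for $\|\bm\theta\|<\delta_0$, where $0<\delta_0\le1/4$. Indeed, take the first $M$ terms of an $L^2$-dense sequence in $C_c^\infty(\Omega)^2$, multiplied by $M$. If $b_0\ge a/2$ failed for every $M$, there would be $\bm v_M\wto\bm 0$ with $a(\bm v_M,\bm v_M)=1$ and $\alpha\int v_{M\tau}^2\ge1/2$, contradicting compactness of the trace. Under \eqref{small} we take $M=0$.

For $\omega=(\bm\theta,\bm c)$ with $\|\bm\theta\|<\delta_0$ and $\bm c\in\R^M$, let $S_\phi(\omega)$ be the minimizer of the strongly convex functional
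\begin{equation}\label{aux}
\bm v\mapsto\mathcal E(\bm\theta,\bm v)+\tfrac12|P\bm v-\bm c|^2 .
\end{equation}
We call $\bm u=S_\phi(\omega)$ a \emph{state}. It is characterized by the existence of $q\in L^2(\Gamma_C)$, necessarily unique, such that
\begin{equation}\label{state}
b_\theta(\bm u,\bm v)+\int_{\Gamma_C}qv_\tau=L_\theta(\bm v)+\bm c\cdot P\bm v\quad\forall\,\bm v\in\bm V_1,\qquad q\in\partial\phi(u_\tau)\ \text{a.e.}
\end{equation}
The friction stress is $\sigma_\tau=\alpha u_\tau-q$. A field $\bm u$ solves \eqref{hvi} if and only if $\bm u=S_\phi(\bm\theta,P\bm u)$.

\begin{definition}
A state is \emph{degenerate} if $u_\tau$ and $\sigma_\tau$ are both constant on the whole of one of the segments of $\Gamma_C$.
\end{definition}

\begin{lem}\label{cont}
Let $\phi_n$ be convex, satisfy the growth bound in {\rm(H1)} with a common constant, and converge pointwise to $\phi$. Let $\omega_n\to\omega$. Then $\bm u_n=S_{\phi_n}(\omega_n)\to\bm u=S_\phi(\omega)$ in $\bm V_1$ and $q_n\wto q$ in $L^2(\Gamma_C)$. If $\bm u$ is nondegenerate, so is $\bm u_n$ for large $n$.
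\end{lem}
\begin{proof}
Since $\phi_n(s)\ge-C(1+|s|)$, the sequence $\bm u_n$ is bounded. By the growth bound and compactness of the trace, $\int\phi_n(v_{n\tau})\to\int\phi(v_\tau)$ whenever $\bm v_n\wto\bm v$. Hence $\bm u_n\wto\bm u$ and the minimal values of \eqref{aux} converge. This gives $b_\theta(\bm u_n,\bm u_n)\to b_\theta(\bm u,\bm u)$, and so strong convergence. The $q_n$ are bounded in $L^2$, and \eqref{state} identifies their weak limit. The last assertion holds because weak limits of constants are constant.
\end{proof}

\begin{lem}\label{comp}
If $\bm v_n\wto\bm 0$ in $\bm V_1$ and $a_\theta(\bm v_n,\cdot)\to0$ in $H^{-1}(\Omega)^2$, then $\Lambda(\bm\theta,\bm u)^*\bm v_n\to0$ in the norm of $\Theta^*$ for every $\bm u\in\bm V_1$.
\end{lem}
\begin{proof}
For $\chi\in C_c^\infty(\Omega)$ we have $a_\theta(\chi\bm v_n,\chi\bm v_n)=a_\theta(\bm v_n,\chi^2\bm v_n)+O(\|\bm v_n\|_{L^2}^2)\to0$. Thus $\bm v_n\to\bm 0$ in $H^1_{\rm loc}(\Omega)$, and so $|\bm v_n|+|\D\bm v_n|\wto0$ in $L^2(\Omega)$. It remains to note that
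\[
\|\Lambda(\bm\theta,\bm u)^*\bm v_n\|\le C\int_\Omega\big(|\D\bm u|+|\bm f\circ F_\theta|+|\D\bm f\circ F_\theta|\big)\big(|\bm v_n|+|\D\bm v_n|\big).\qedhere
\]
\end{proof}

\section{Shape sensitivity analysis}\label{sec3}
In Sections \ref{sec31} and \ref{sec32}, $\bm u=S_\phi(\omega)$ is a state and $\bm u_n$ is a sequence as in Lemma \ref{cont}. Objects associated with $\bm u_n$ carry the index $n$.

Sobolev functions are identified with their quasi-continuous representatives, and q.e.\ means outside a polar set. We use three standard facts \cite{AH}. An $H^1$-convergent sequence has a subsequence converging q.e. Countable subsets of the plane are polar. A positive measure in the dual of $H^1$ vanishes on polar sets and acts by integration of the quasi-continuous representative.

\subsection{Local analysis on the contact boundary}\label{sec31}
Fix a point of $\Gamma_C$ and choose orthonormal coordinates $(x,y)$ centered there, with $\bm\tau=(1,0)$ and $\bm\nu=(0,-1)$. Let $B_\rho^+(x)$ be the open upper half-disc of radius $\rho$ about $(x,0)$, and $B_\rho^+=B_\rho^+(0)$. For a half-disc or rectangle $G$ based on $\{y=0\}$, let $H_c^1(G)$ consist of the $H^1$ functions that vanish near the closure of $\partial G\cap\{y>0\}$. Integrals with respect to $dx$ are taken over $\{y=0\}$. Integration in $y$ gives
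\begin{equation}\label{trace}
\int\psi^2dx\le r\int_{B_r^+}|\nabla\psi|^2,\qquad\psi\in H_c^1(B_r^+).
\end{equation}

Near the origin, $|\bm\theta(x,y)|\le|y|/4$. So there is $R>0$, independent of $\bm\theta$, such that $\Omega_\theta\cap B_R=B_R^+$, the disc $B_R$ lies in the neighborhood in (H2), and $B_R$ misses the sets $F_\theta({\rm supp}\,\bm e_i)$. By \eqref{state},
\begin{equation}\label{local}
\int_{B_R^+}\bsig(\hat{\bm u}):\beps(\bm v)+\int(q-\alpha u_\tau)v_1\,dx=\int_{B_R^+}\bm f\cdot\bm v
\end{equation}
for $\bm v\in H_c^1(B_R^+)^2$ with $v_2=0$ on $\{y=0\}$. Let $\lambda,\mu$ be the Lam\'e constants in $B_R$ and put $\kappa=2\mu(\lambda+2\mu)/(\lambda+3\mu)>0$.

\begin{lem}\label{red}
There are $r>0$, independent of the state and with $\alpha r\le\kappa/2$, and a Lipschitz harmonic function $U$ in $B_r^+$ with $U=u_\tau$ and $\kappa\partial_yU=q-\alpha u_\tau$ on $\{y=0\}$. The functions $W=\partial_xU$ and $\bm Y=\partial_x\hat{\bm u}$ are in $H^1(B_r^+)$, with traces $w:=u_\tau'$ and $(w,0)$. For $\psi\in H_c^1(B_r^+)$, and for $\bm v\in H_c^1(B_r^+)^2$ with $v_2=0$ on $\{y=0\}$,
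\begin{align}
\kappa\int\nabla W\cdot\nabla\psi+\langle q',\psi\rangle&=\alpha\int w\psi\,dx,\label{eqW}\\
\int\bsig(\bm Y):\beps(\bm v)+\langle q',v_1\rangle&=\alpha\int wv_1\,dx+\int\partial_x\bm f\cdot\bm v,\label{eqY}\\
\kappa\int\nabla W^\pm\cdot\nabla\psi&\le\alpha\int w^\pm\psi\,dx\quad\text{if }\psi\ge0,\label{kato}\\
\sup_{B_\rho^+(x)}W^\pm&\le C\rho^{-1}\|W^\pm\|_{L^2(B_{2\rho}^+(x))}\quad\text{if }B_{2\rho}^+(x)\subset B_r^+.\label{sup}
\end{align}
Moreover, $\nabla U_n$ is uniformly bounded, $U_n\to U$ uniformly, and $W_n\wto W$, $\bm Y_n\wto\bm Y$ in $H^1(B_r^+)$.
\end{lem}
\begin{proof}
After decreasing $R$, the Cauchy--Kovalevskaya theorem gives an analytic $\bm u^*$ with $-{\rm div}\,\bsig(\bm u^*)=\bm f$ and zero Cauchy data on $\{y=0\}$. Extend the first component of $\hat{\bm u}-\bm u^*$ evenly in $y$ and the second oddly. By \eqref{local}, the extension solves the Lam\'e system in $B_R$ with the line force $(2\sigma_\tau,0)$ on the diameter. Subtracting the convolution of this force with Kelvin's fundamental matrix leaves a solution of the homogeneous system, which is analytic. On $\{y=0\}$, the $(1,1)$ entry of Kelvin's matrix is $-(2\pi\kappa)^{-1}\log|x|$ plus a constant. Hence $u_\tau$ is the trace of
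\[
U(z)=-\frac1{\pi\kappa}\int_{-R}^R\log|z-s|\,\sigma_\tau(s)\,ds+{\rm Re}\,\beta(z),\qquad z=x+iy,
\]
where $\beta$ is holomorphic in a fixed disc and real on the real axis. This $U$ has the stated normal derivative. For small $r$, the map $(\hat{\bm u},\sigma_\tau)\mapsto U$ is affine and continuous from $H^1\times L^2$ to $H^1(B_r^+)$. Below, $r$ is decreased finitely many times by fixed factors.

We use tangential difference quotients, as in \cite{Br}. Let $W_h,w_h,q_h$ be the quotients of $U,u_\tau,q$ in $x$. Then
\[
\kappa\int\nabla W_h\cdot\nabla\psi+\int q_h\psi\,dx=\alpha\int w_h\psi\,dx,\qquad q_hw_h\ge0,
\]
the inequality being the monotonicity of $\partial\phi$. For a cutoff $\chi$, the choice $\psi=\chi^2W_h$ and \eqref{trace} give $\int|\nabla(\chi W_h)|^2\le2\int W_h^2|\nabla\chi|^2$. The same test in the difference quotient of \eqref{local}, with Korn's inequality, bounds the quotients of $\hat{\bm u}$ in $H^1$. Letting $h\to0$ gives \eqref{eqW} and \eqref{eqY}. For smooth $\psi\ge0$, test with $\pm\psi\min(1,W_h^\pm/\epsilon)$, discard the nonnegative terms, and let $\epsilon\to0$ and then $h\to0$. This proves \eqref{kato}.

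Put $\eta=1-\alpha|y|/\kappa\ge1/2$. For $\psi\ge0$, \eqref{kato} yields
\[
\int_{B_r^+}\eta^2\nabla(W^\pm/\eta)\cdot\nabla\psi=\int_{B_r^+}\nabla W^\pm\cdot\nabla(\eta\psi)-\nabla\eta\cdot\nabla(W^\pm\psi)\le0 .
\]
So the even extension of $W^\pm/\eta$ is a subsolution for ${\rm div}(\eta^2\nabla\,\cdot)$, and \eqref{sup} is the local boundedness estimate \cite[Theorem 8.17]{GT}. Thus $W$, $u_\tau$ and, by (H1), $\sigma_\tau$ are bounded near the origin. The same holds for $\partial_yU$, which is the Poisson integral of $-\sigma_\tau/\kappa$ plus a smooth function. All bounds are uniform in $n$, and $U_n\wto U$ by Lemma \ref{cont}. This gives the last assertion.
\end{proof}

Since $U$ is determined by its Cauchy data, the functions constructed at different points of a segment agree on overlaps. Call $x\in\Gamma_C$ \emph{ordinary} if $W$ has no zero in some $B_\rho^+(x)$. Let $N$ be the set of the other points of $\Gamma_C$.

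\begin{lem}\label{nodal}
If $\bm u$ is nondegenerate, then $N$ has no accumulation point in $\Gamma_C$.
\end{lem}
\begin{proof}
If $(u_\tau,q)$ is constant on a subinterval of $(-r,r)$, then $W$ has zero Cauchy data there. Hence $W\equiv0$, and $(u_\tau,q)$ is constant on $(-r,r)$. By connectedness it is then constant on the whole segment. Therefore $W\not\equiv0$.

By a nodal domain in $B_\rho^+(x)\subset B_r^+$ we mean a component $D$ of $B_\rho^+(x)\cap\{W\ne0\}$. Every such $D$ satisfies
\begin{equation}\label{reach}
D\not\subset B_{\rho'}^+(x)\quad\text{for all }\rho'<\rho .
\end{equation}
Otherwise $\psi=|W|1_D$ is admissible in \eqref{kato}, and $\kappa\int|\nabla\psi|^2\le\alpha\int\psi^2dx$ contradicts \eqref{trace}.

\emph{Step 1: only finitely many nodal domains in $B_\rho^+(x)$ meet $B_{\rho/4}^+(x)$.} Suppose not, and translate so that $x=0$. By \eqref{reach} there are paths $\gamma_k$, in distinct nodal domains, that cross the half-annulus $\rho/4\le|z|\le3\rho/4$. Near a zero, a nontrivial harmonic function is the real part of a power of a conformal coordinate. So a compact subset of $B_\rho^+$ meets only finitely many nodal domains, and $\max_{\gamma_k}y\to0$. We may assume that all $\gamma_k$ lie on the same side of the origin, say the right.

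For $s\in(\rho/3,2\rho/3)$, the line $\{x=s\}$ meets $\gamma_k$ for all large $k$. Hence the zeros of $W(s,\cdot)$ accumulate at $0$. Since $W(s,y)\to w(s)$ as $y\to0$ for a.e.\ $s$, we get $w=0$ a.e.\ on this interval. By odd reflection, $W(s,\cdot)$ is analytic at $0$ and therefore vanishes identically. This is impossible because $W\neq0$ on $\gamma_k$.

\emph{Step 2: if $D$ is a nodal domain in $B_r^+$ and $x\in\overline D\cap(-r,r)$, then some path in $D$ tends to $x$.} Let $\rho_k=4^{-k}(r-|x|)$. Step 1 allows us to choose, inductively, decreasing nodal domains $D_k\subset D$ in $B_{\rho_k}^+(x)$ with $x\in\overline{D_k}$. Pick $z_k\in D_k$ and join $z_k$ to $z_{k+1}$ within $D_k$.

\emph{Step 3.} Suppose that the closures of two distinct nodal domains $D,D'$ in $B_r^+$ share three points $x_1<x_2<x_3$ of $(-r,r)$. By Step 2, a simple arc joins $x_1$ to $x_3$ through $D$. Together with $[x_1,x_3]$ it forms a Jordan curve. The interior of this curve contains a half-disc about $x_2$ and lies in some $B_{\rho'}^+$ with $\rho'<r$. The connected set $D'$ meets this interior and misses the curve, so it lies inside. This contradicts \eqref{reach}.

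Thus two such closures share at most two points of $(-r,r)$. Since $W$ takes both signs near each of its zeros, every point of $N\cap(-r/4,r/4)$ lies in the closures of two of the finitely many nodal domains that meet $B_{r/4}^+$. Hence this set is finite.
\end{proof}

\begin{lem}\label{sign}
If the origin is ordinary, there is a rectangle $G=(-l,l)\times(0,l)$ in which $W$ and all $W_n$ with $n$ large have the same strict sign.
\end{lem}
\begin{proof}
Let, say, $W>0$ in $B_{8l}^+\subset B_r^+$. By \eqref{sup}, $W_n^-\to0$ uniformly in $B_{4l}^+$. Choose $\delta>0$ with $2\delta l^2<\min_{|x|\le3l}W(x,l)$. For $|s|\le l$, consider the harmonic function
\[
\Pi=\delta\big(ly+y^2-(x-s)^2\big)\quad\text{in }G_s=(s-2l,s+2l)\times(0,l).
\]
We have $\Pi\le2\delta l^2$ on the top of $G_s$ and $\Pi\le-2\delta l^2$ on its lateral sides. So for large $n$, independently of $s$, the function $\psi=(\Pi-W_n)^+1_{G_s}$ is in $H_c^1(B_r^+)$. As $\Pi\le0$ on $\{y=0\}$, it has the same trace as $\tilde\psi=\min(\psi,W_n^-)$. Harmonicity of $W_n$ and \eqref{kato} give
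\[
-\int\nabla W_n\cdot\nabla\psi=\int\nabla W_n^-\cdot\nabla\tilde\psi\le\frac\alpha\kappa\int w_n^-\psi\,dx .
\]
Also $\int\nabla\Pi\cdot\nabla\psi=-\delta l\int\psi\,dx$. Adding, $\int|\nabla\psi|^2\le\int(\alpha w_n^-/\kappa-\delta l)\psi\,dx\le0$ for large $n$. Hence $\psi=0$ and $W_n(s,y)\ge\delta ly$.
\end{proof}

We call such a $G$ an \emph{ordinary rectangle}. In local arguments we take the sign to be positive; the other case follows by replacing $\bm u,q,\bm f,\phi(s)$ with $-\bm u,-q,-\bm f,\phi(-s)$. Then \eqref{eqW} and \eqref{kato} show that $q'=dq$ is a positive measure on $(-l,l)$, locally in the dual of $H^1$. In particular, $u_\tau$ and $q$ are continuous and nondecreasing there.

\subsection{The linearized friction term}\label{sec32}
From now on $\bm u$ is nondegenerate. With the conventions $0/0=0$ and $s/0=\infty$ for $s>0$, define
\begin{equation}\label{defQ}
Q_{\bm u}(\psi)=\int_{\Gamma_C\setminus N}\frac{\psi^2}{|u_\tau'|}\,|dq|,\qquad
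\bm H_{\bm u}=\{\bm v\in\bm V_1:\ Q_{\bm u}(v_\tau)<\infty\}.
\end{equation}
By Fatou's lemma, $\bm H_{\bm u}$ is a Hilbert space with squared norm $\|\bm v\|_1^2+Q_{\bm u}(v_\tau)$. We write $Q_{\bm u}(\cdot,\cdot)$ for the associated bilinear form, and abbreviate $Q=Q_{\bm u}$, $Q_n=Q_{\bm u_n}$. The next lemma is a boundary version of Picone's identity, with the test function used in \cite{BP}.

\begin{lem}\label{picone}
Let $G$ be an ordinary rectangle and $\psi\in H_c^1(G)$. Then, with the value $+\infty$ allowed,
\begin{equation}\label{ground}
\kappa\int_G|\nabla\psi|^2-\alpha\int\psi^2dx+Q(\psi)=\kappa\int_G|\nabla\psi-\psi\nabla\log W|^2 .
\end{equation}
If $Q(\psi)<\infty$, then $\psi=0$ a.e.\ on $\{w=0\}$. If $\psi$ is also bounded, there are $\varphi_k\in C^\infty(\overline G)\cap H_c^1(G)$ with $\varphi_kW\to\psi$ in $H^1(G)$ and $Q(\varphi_kw-\psi)\to0$.
\end{lem}
\begin{proof}
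Let $\psi$ be bounded. Testing \eqref{eqW} with $\psi^2/(W+\epsilon)$ gives
\begin{equation}\label{groundeps}
\kappa\int_G|\nabla\psi|^2-\alpha\int\frac{w\psi^2}{w+\epsilon}\,dx+\int\frac{\psi^2}{w+\epsilon}\,dq=\kappa\int_G\Big|\nabla\psi-\frac{\psi\nabla W}{W+\epsilon}\Big|^2 .
\end{equation}
By monotone convergence, $Q(\psi)<\infty$ if and only if $\psi\nabla\log W\in L^2(G)^2$. In that case put $\psi_\epsilon=\psi W/(W+\epsilon)$. Since $W>0$ in $G$, dominated convergence gives
\[
\nabla(\psi-\psi_\epsilon)=\frac\epsilon{W+\epsilon}\Big(\nabla\psi-\frac{\psi\nabla W}{W+\epsilon}\Big)\to0\ \text{ in }L^2,\qquad Q(\psi-\psi_\epsilon)\to0 .
\]
Taking traces shows that $\psi=0$ a.e.\ on $\{w=0\}$, and \eqref{groundeps} tends to \eqref{ground}. These two conclusions extend to unbounded $\psi$ by truncation.

For the last assertion, approximate $\varphi=\psi/(W+\epsilon)$ in $H^1$ and q.e.\ by uniformly bounded smooth $\varphi_k\in H_c^1(G)$. As $W$ is bounded, $\varphi_kW\to\psi_\epsilon$ in $H^1$ and $Q(\varphi_kw-\psi_\epsilon)=\int(\varphi_k-\varphi)^2w\,dq\to0$. A diagonal sequence has the required properties.
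\end{proof}

If $\phi\in C^2$, then $dq=\phi''(u_\tau)w\,dx$, so $Q$ is finite on $H_c^1(G)$. By Lemma \ref{picone}, $w\ne0$ a.e., and therefore
\begin{equation}\label{smoothQ}
Q(\psi)=\int_{\Gamma_C}\phi''(u_\tau)\psi^2\qquad\text{if }\phi\in C^2 .
\end{equation}
For $\ell\in\bm V_1^*$, let $\cR\ell=\bm z\in\bm H_{\bm u}$ be the solution of
\begin{equation}\label{defR}
b_\theta(\bm z,\bm v)+Q(z_\tau,v_\tau)=\langle\ell,\bm v\rangle\quad\forall\,\bm v\in\bm H_{\bm u}.
\end{equation}
The operators $\cR,\cR_n:\bm V_1^*\to\bm V_1$ are symmetric and uniformly bounded.

\begin{prop}\label{conv}
For every $\ell\in\bm V_1^*$ we have $\cR_n\ell\wto\cR\ell$ in $\bm V_1$. If $\phi_n=\phi$ for all $n$, the convergence is strong.
\end{prop}
\begin{proof}
Let $\bm z_n=\cR_n\ell$, so that $\|\bm z_n\|_1^2+Q_n(z_{n\tau})\le C$. Pass to a subsequence with $\bm z_n\wto\bm z$. Then $\hat{\bm z}_n=\bm z_n\circ F_{\theta_n}^{-1}\wto\hat{\bm z}$ in $H^1(G)^2$ for every ordinary rectangle $G$. We first show that $\bm z=\cR\ell$.

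\emph{Step 1: $\bm z\in\bm H_{\bm u}$.} Take finitely many ordinary rectangles $G_i$ and smooth $\chi_i\in H_c^1(G_i)$ with $\sum\chi_i^2\le1$. On compact subsets of $G_i$, $\nabla\log W_n\to\nabla\log W$ uniformly. So the right side of \eqref{ground} is lower semicontinuous along $\psi_n=\chi_i\hat{\bm z}_n\cdot\bm\tau$ and $W_n$. Since $\hat{\bm z}_n$ and its trace converge in $L^2$, this gives
\[
Q(\chi_iz_\tau)\le\liminf_n\Big(Q_n(\chi_iz_{n\tau})+\kappa\int_{G_i}\chi_i^2|\D(\hat{\bm z}_n-\hat{\bm z})|^2\Big).
\]
Hence $\sum_iQ(\chi_iz_\tau)$ is bounded independently of the family $(\chi_i)$. We can arrange $\sum\chi_i^2=1$ on any compact subset of $\Gamma_C\setminus N$, so $Q(z_\tau)<\infty$.

\emph{Step 2: special test functions.} If $v_\tau=0$ on $\Gamma_C$, then \eqref{defR} passes directly to the limit. Next let $\varphi\in H_c^1(G)$ be smooth and put $\bm v_n=(\varphi\bm Y_n)\circ F_{\theta_n}$. Then $\bm v_n\in\bm H_{\bm u_n}$, $P\bm v_n=0$ and $\bm v_n\wto\bm v=(\varphi\bm Y)\circ F_\theta$. As $z_{n\tau}=0$ holds $dq_n$-a.e.\ on $\{w_n=0\}$, we have $Q_n(z_{n\tau},\varphi w_n)=\int\varphi z_{n\tau}\,dq_n$.

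Test the equation for $\bm z_n$ with $\bm v_n$, test \eqref{eqY} for $\bm Y_n$ with $\varphi\hat{\bm z}_n$, and subtract. The boundary terms and the products of two gradients cancel, leaving
\[
\int_G\bsig(\hat{\bm z}_n):(\bm Y_n\otimes\nabla\varphi)-\bsig(\bm Y_n):(\hat{\bm z}_n\otimes\nabla\varphi)+\varphi\,\partial_x\bm f\cdot\hat{\bm z}_n=\langle\ell,\bm v_n\rangle .
\]
Each product has a strongly convergent factor, so the same identity holds for $\hat{\bm z},\bm Y,\bm v$. Add \eqref{eqY} tested with $\varphi\hat{\bm z}$. By Step 1, $\int\varphi z_\tau\,dq=Q(z_\tau,\varphi w)$, so $\bm z$ satisfies \eqref{defR} for this $\bm v$. It therefore does so for every test function with tangential trace $\varphi w$. By Lemma \ref{picone}, it does so for $(\psi\bm\tau)\circ F_\theta$ whenever $\psi\in H_c^1(G)$ is bounded and $Q(\psi)<\infty$.

\emph{Step 3: density.} By a partition of unity, \eqref{defR} holds for all bounded $\bm v\in\bm H_{\bm u}$ whose tangential trace has compact support in $\Gamma_C\setminus N$. These fields are dense in $\bm H_{\bm u}$. Indeed, $\bm v\min(1,k/|\bm v|)\to\bm v$ in $\bm H_{\bm u}$. By Lemma \ref{nodal}, the union of $N$ and the endpoints of the segments is compact and countable, hence polar. So there are Lipschitz $\zeta_k$ with values in $[0,1]$ that vanish near this set and tend to $1$ in $H^1(\Omega)$ and q.e. For bounded $\bm v$, dominated convergence gives $\zeta_k\bm v\to\bm v$ in $\bm H_{\bm u}$. Thus $\bm z=\cR\ell$, and the whole sequence converges weakly.

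\emph{Step 4: strong convergence.} Let $\phi_n=\phi$. Lemma \ref{lsc} in the Appendix gives $Q(\chi_iz_\tau)\le\liminf Q_n(\chi_iz_{n\tau})$. Summing as in Step 1, we get $Q(z_\tau)\le\liminf Q_n(z_{n\tau})$. Hence
\[
\limsup b_{\theta_n}(\bm z_n,\bm z_n)=\limsup\big(\langle\ell,\bm z_n\rangle-Q_n(z_{n\tau})\big)\le\langle\ell,\bm z\rangle-Q(z_\tau)=b_\theta(\bm z,\bm z),
\]
and $\bm z_n\to\bm z$ by coercivity.
\end{proof}

\subsection{The material derivative}
For a nondegenerate solution $\bm u$ of \eqref{hvi} with $\bm\theta=\bm 0$, define the linearized form
\[
A_{\bm u}(\bm z,\bm v)=a(\bm z,\bm v)-\alpha\int_{\Gamma_C}z_\tau v_\tau+Q_{\bm u}(z_\tau,v_\tau),\qquad\bm z,\bm v\in\bm H_{\bm u}.
\]
Increasing $\alpha$ adds a multiple of $|w|\,dx$ to $|dq|$. So, by Lemma \ref{picone}, neither $\bm H_{\bm u}$ nor $A_{\bm u}$ depends on the choice of $\alpha$.

\begin{thm}\label{thm1}
Assume {\rm(H1)} and {\rm(H2)}. Let $\bm u$ be a nondegenerate solution of \eqref{hvi} for $\bm\theta=\bm 0$. Suppose that \eqref{small} holds or, more generally, that
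\begin{equation}\label{inj}
\bm z\in\bm H_{\bm u},\quad A_{\bm u}(\bm z,\bm v)=0\ \ \forall\,\bm v\in\bm H_{\bm u}\quad\Longrightarrow\quad\bm z=\bm 0 .
\end{equation}
Then for all small $\bm\theta\in\Theta$, problem \eqref{hvi} has exactly one solution $\bm u^\theta$ in a fixed neighborhood of $\bm u$. The map $\bm\theta\mapsto\bm u^\theta\in\bm V_1$ is continuously Fr\'echet differentiable. Its derivative at $\bm 0$ in a direction $\bm V\in\Theta$ is the unique $\dot{\bm u}\in\bm H_{\bm u}$ with
\begin{equation}\label{mat}
A_{\bm u}(\dot{\bm u},\bm v)=\langle\Lambda(\bm 0,\bm u)\bm V,\bm v\rangle\quad\forall\,\bm v\in\bm H_{\bm u}.
\end{equation}
\end{thm}
\begin{proof}
Write $S=S_\phi$. By Lemma \ref{cont}, the set $\mathcal O$ of parameters with a nondegenerate state is open. For $\omega=(\bm\theta,\bm c)\in\mathcal O$ define
\[
T(\omega)(\bm V,\dot{\bm c})=\cR(\omega)\big[\Lambda(\bm\theta,S(\omega))\bm V+P^*\dot{\bm c}\big].
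\]

We first show that $T$ is continuous in operator norm. Let $\omega_n\to\omega$ in $\mathcal O$, and let $\bm v_n=(\cR_n-\cR)\ell_n$ with $\|\ell_n\|\le1$. By continuity of $\Lambda$ and $S$ and symmetry of $\cR_n-\cR$, it suffices to prove that $P\bm v_n\to0$ and $\Lambda(\bm\theta,S(\omega))^*\bm v_n\to0$. The strong convergence in Proposition \ref{conv} gives $\langle\ell,\bm v_n\rangle=\langle\ell_n,(\cR_n-\cR)\ell\rangle\to0$ for each $\ell$. Thus $\bm v_n\wto\bm 0$ and $P\bm v_n\to0$. On $H_0^1(\Omega)^2$ we have $b_\theta(\bm v_n,\cdot)=(b_\theta-b_{\theta_n})(\cR_n\ell_n,\cdot)$, so $a_\theta(\bm v_n,\cdot)\to0$ in $H^{-1}$. Lemma \ref{comp} completes this step.

Next let $\phi_n$ be mollifications of $\phi$. Each $\phi_n''$ grows at most linearly, and the trace maps $\bm V_1$ continuously into every $L^p(\Gamma_C)^2$ with $p<\infty$. By the implicit function theorem, $S_n=S_{\phi_n}$ is $C^1$. By \eqref{smoothQ}, its derivative at a nondegenerate state is given by the formula for $T$ with $\phi_n$ in place of $\phi$. Let the segment $\omega+t\dot\omega$, $0\le t\le1$, lie in $\mathcal O$. The vectors $\D S_n(\omega+t\dot\omega)\dot\omega$ are bounded uniformly in $n$ and $t$, by coercivity of $b_\theta$. For each $t$ they converge weakly to $T(\omega+t\dot\omega)\dot\omega$, by Lemma \ref{cont} and Proposition \ref{conv}. Dominated convergence yields
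\[
S(\omega+\dot\omega)-S(\omega)=\int_0^1T(\omega+t\dot\omega)\dot\omega\,dt .
\]
Hence $S$ is $C^1$ on $\mathcal O$ and $\D S=T$.

Finally, solutions of \eqref{hvi} correspond to zeros of $\bm c\mapsto\bm c-PS(\bm\theta,\bm c)$. At $(\bm 0,P\bm u)$ the Jacobian matrix of this map is $I-P\cR P^*$. If $\dot{\bm c}=P\cR P^*\dot{\bm c}$, then $\bm z=\cR P^*\dot{\bm c}$ satisfies $A_{\bm u}(\bm z,\cdot)=0$, so $\dot{\bm c}=P\bm z=0$ by \eqref{inj}. The matrix is therefore invertible, and the implicit function theorem gives the $C^1$ branch $\bm u^\theta$. Differentiating $\bm u^\theta=S(\bm\theta,P\bm u^\theta)$ gives $\dot{\bm u}=\cR[\Lambda(\bm 0,\bm u)\bm V+P^*P\dot{\bm u}]$, which is \eqref{mat}.
\end{proof}

\begin{remark}
Condition \eqref{inj} is generic, however large $\alpha$ is. The solutions for the body force $\bm f+\sum h_i\bm e_i$ are the states $S(\bm 0,\bm c)$ with $\bm c-PS(\bm 0,\bm c)=\bm h$. If $A_{\bm u}(\bm z,\cdot)=0$, then $\bm z=\cR P^*P\bm z$, so invertibility of $I-P\cR P^*$ implies \eqref{inj}. By Sard's theorem for $C^1$ maps in $\R^M$, for almost every $\bm h$ all nondegenerate solutions satisfy \eqref{inj}.
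\end{remark}

\section{General shape functionals and regularization}\label{sec4}
In this section $\bm u$ and $\bm u^\theta$ are as in Theorem \ref{thm1}.

\subsection{General shape functional}
Let $J(\Omega_\theta)=\mathcal G(\bm\theta,\bm u^\theta)$, where $\mathcal G$ is $C^1$ near $(\bm 0,\bm u)$ in $\Theta\times\bm V_1$. This covers the compliance and the stress functional $\int_{\Omega_\theta}|\bsig(\hat{\bm u})|^2$. It also covers the functionals $\int_{\Omega_\theta}m_1(\hat{\bm u})+\int_{\partial\Omega_\theta}m_2(\hat{\bm u})$ of \cite[Section 4.2]{TFZ}, for $C^1$ integrands whose gradients grow at most linearly.

\begin{thm}\label{thm2}
\begin{itemize}
\item[\rm(i)] The map $\bm\theta\mapsto J(\Omega_\theta)$ is $C^1$ near $\bm 0$, and
\begin{equation}\label{grad}
dJ(\Omega;\bm V)=\partial_\theta\mathcal G(\bm 0,\bm u)\bm V-\langle\Lambda(\bm 0,\bm u)\bm V,\bm p\rangle,
\end{equation}
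where the adjoint state $\bm p\in\bm H_{\bm u}$ is the unique solution of
\begin{equation}\label{adj}
A_{\bm u}(\bm p,\bm v)=-\partial_{\bm v}\mathcal G(\bm 0,\bm u)\bm v\quad\forall\,\bm v\in\bm H_{\bm u}.
\end{equation}
\item[\rm(ii)] The energy $E(\bm\theta)=\mathcal E(\bm\theta,\bm u^\theta)$ is $C^1$ near $\bm 0$, with $\D E(\bm\theta)=\partial_\theta\mathcal E(\bm\theta,\bm u^\theta)$. If $\mathbb C\in C^2$ and $\bm f\in H^2$, then $E$ is $C^2$ near $\bm 0$ and, with $\dot{\bm u}$ from \eqref{mat},
\[
\D^2E(\bm 0)(\bm V,\bm V)=\partial_\theta^2\mathcal E(\bm 0,\bm u)(\bm V,\bm V)-A_{\bm u}(\dot{\bm u},\dot{\bm u}).
\]
\end{itemize}
\end{thm}
\begin{proof}
(i) The form $A_{\bm u}$ is a finite-rank perturbation of a coercive form on $\bm H_{\bm u}$. By \eqref{inj} and the Fredholm alternative, \eqref{adj} is uniquely solvable. The chain rule and \eqref{mat} with $\bm v=\bm p$ give \eqref{grad}.

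(ii) Denote the functional \eqref{aux} by $\mathcal F(\omega,\bm v)$ and its minimum by $\mathcal M(\omega)$. The classical argument for derivatives of minima \cite{DZ} starts from
\[
\mathcal F(\omega',S(\omega'))-\mathcal F(\omega,S(\omega'))\le\mathcal M(\omega')-\mathcal M(\omega)\le\mathcal F(\omega',S(\omega))-\mathcal F(\omega,S(\omega)).
\]
The friction term cancels on both sides. Since $S$ and $\partial_\omega\mathcal F$ are continuous, $\mathcal M$ is $C^1$ and $\D\mathcal M(\omega)=\partial_\omega\mathcal F(\omega,S(\omega))$. Now $E(\bm\theta)=\mathcal M(\bm\theta,P\bm u^\theta)$, and $\partial_{\bm c}\mathcal M=\bm c-PS$ vanishes along the branch. This gives $\D E$.

For the smoother data, $\partial_\theta\mathcal E$ is $C^1$ in both arguments, so $\D E$ is $C^1$ by Theorem \ref{thm1}. The term arising from the second argument is $-\langle\Lambda(\bm 0,\bm u)\bm V,\dot{\bm u}\rangle=-A_{\bm u}(\dot{\bm u},\dot{\bm u})$.
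\end{proof}

\begin{remark}\label{energy}
The identity $\D E(\bm 0)\bm V=\partial_\theta\mathcal E(\bm 0,\bm u)\bm V$ is the formula of \cite[Theorem 1]{TFZ}. Under \eqref{small} we have $M=0$ and $E=\mathcal M$, and the argument above needs only continuity of $S$. It therefore proves that formula, with $C^1$ dependence on $\bm\theta$, without (H2), nondegeneracy or the restriction to the plane.
\end{remark}

\subsection{Convergence of regularized shape gradients}
Let $j_n\in C^2(\R)$ converge pointwise to $j_\tau$ and satisfy (H1) with constants independent of $n$. Assume that each $j_n''$ has polynomial growth. Mollification and the smoothing of \cite[Section 4.1]{TFZ} are of this type. At a solution $\bm u_n$ of the problem on $\Omega$ with potential $j_n$, the usual adjoint problem is to find $\bm p_n\in\bm V_1$ with
\begin{equation}\label{adjn}
a(\bm p_n,\bm v)+\int_{\Gamma_C}j_n''(u_{n\tau})p_{n\tau}v_\tau=-\partial_{\bm v}\mathcal G(\bm 0,\bm u_n)\bm v\quad\forall\,\bm v\in\bm V_1 .
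\end{equation}
The regularized derivative $dJ_n$ is given by \eqref{grad} with $(\bm u_n,\bm p_n)$ in place of $(\bm u,\bm p)$.

\begin{thm}\label{thm3}
For large $n$ the regularized problems have solutions $\bm u_n$ with $\bm u_n\to\bm u$ in $\bm V_1$. For every such sequence, \eqref{adjn} is uniquely solvable for large $n$, $\bm p_n\wto\bm p$ in $\bm V_1$, and
\[
\sup_{\bm V\in\Theta,\ \|\bm V\|\le1}|dJ_n(\Omega;\bm V)-dJ(\Omega;\bm V)|\to0 .
\]
\end{thm}
\begin{proof}
Use a common $\alpha$ and put $\phi_n(s)=j_n(s)+\alpha s^2/2$. By Lemma \ref{cont}, the continuous maps $\bm c\mapsto\bm c-PS_{\phi_n}(\bm 0,\bm c)$ converge locally uniformly to $\bm c-PS(\bm 0,\bm c)$. The limit has a zero with invertible Jacobian at $P\bm u$. The Brouwer degree therefore gives zeros $\bm c_n\to P\bm u$, and $S_{\phi_n}(\bm 0,\bm c_n)\to\bm u$.

Now let $\bm u_n\to\bm u$ be any sequence of regularized solutions. Put $\ell_n=-\partial_{\bm v}\mathcal G(\bm 0,\bm u_n)$, which converges in $\bm V_1^*$ to $\ell=-\partial_{\bm v}\mathcal G(\bm 0,\bm u)$. By \eqref{smoothQ}, for large $n$ equation \eqref{adjn} reads $\bm p_n=\cR_n(\ell_n+P^*P\bm p_n)$. By Proposition \ref{conv}, the matrices $I-P\cR_nP^*$ converge to the invertible matrix $I-P\cR P^*$. Hence $\bm p_n$ exists, is unique and converges weakly to $\bm p$. On $H_0^1(\Omega)^2$ we have $a(\bm p_n-\bm p,\cdot)=\ell_n-\ell\to0$. Lemma \ref{comp} gives $\Lambda(\bm 0,\bm u)^*(\bm p_n-\bm p)\to0$, and continuity of $\Lambda$ and $\partial_\theta\mathcal G$ finishes the proof.
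\end{proof}

\section{Examples}\label{sec5}
\begin{exam}
\textbf{Slip weakening.} Let $j_\tau(s)=\int_0^{|s|}(k_0+k_1e^{-\gamma t})\,dt$ with $k_0,k_1,\gamma\ge0$, which is the law used in the computations of \cite{TFZ}. Let $\bm u$ be a nondegenerate solution. By Lemma \ref{nodal}, $u_\tau$ is piecewise monotone on compact subintervals of $\Gamma_C$. So the stick set $Z=\{u_\tau=0\}$ is a locally finite union of intervals and points. The argument for \eqref{smoothQ} applies off $Z$, and with Lemma \ref{picone} we obtain
\[
\bm H_{\bm u}=\{\bm v\in\bm V_1:v_\tau=0\text{ a.e.\ on }Z\},\qquad
A_{\bm u}(\bm z,\bm v)=a(\bm z,\bm v)-\gamma k_1\int_{\Gamma_C\setminus Z}e^{-\gamma|u_\tau|}z_\tau v_\tau .
\]
Under \eqref{inj}, the shape gradient thus requires one linear solve. It remains continuous when stick zones appear, merge or split.
\end{exam}

\begin{exam}
\textbf{Failure of the material derivative.} Let $\Omega=(0,1)^2$ be homogeneous and isotropic. Let $\Gamma_C$ be the bottom side with $\bm\tau=(1,0)$, $\Gamma$ the top side, $\Gamma_D$ the lateral sides, and $\Gamma_N=\emptyset$. Put $j_\tau'(s)=0$ for $s\le0$ and
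\[
j_\tau'(s)=\epsilon\min(s,1)\varrho(s),\qquad\varrho(s)=\sin^2\big(\log\log(e+1/s)\big),\qquad s>0 .
\]
Then $j_\tau'$ is bounded and $2\epsilon$-Lipschitz, so for small $\epsilon>0$ all hypotheses of \cite{TFZ} on the potential hold. For $\iota\in\{0,1\}$ there are $t_n\searrow0$ with $\varrho(t_n)=\iota$. Along them, $j_\tau'(t_ns)/t_n\to\epsilon\iota s^+$ for every $s$.

Take $\chi\in C_c^\infty(-\frac13,\frac13)$ equal to $1$ near $0$, a function $\psi_0\in C_c^\infty(0,1)$ with $\psi_0\le0$, and $\bm h\in C_c^\infty(0,1)^2$. Set
\[
\bm u=(\psi_0(x)\chi(y),0)+\tfrac12(1-y)^2\chi(1-y)\bm h(x),\qquad\bm f=-{\rm div}\,\bsig(\bm u)\in C_c^\infty(\R^2)^2 .
\]
Then $\bm u$ is the solution of \eqref{hvi} on $\Omega$, with $u_\tau=\psi_0$ and $\sigma_\tau=0$. On $\Gamma$ we have $\D\bm u=0$ and $\bm f=-(\mu h_1,(\lambda+2\mu)h_2)$. For $\bm V\in C_c^\infty(\R^2)^2$ vanishing near $\overline{\Gamma_D\cup\Gamma_C}$, the transport formula gives
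\[
\langle\Lambda(\bm 0,\bm u)\bm V,\bm v\rangle=a(\D\bm u\,\bm V,\bm v)+\int_\Gamma(\bm f\cdot\bm v)V_\nu .
\]
The quotients $(\bm u^{t\bm V}-\bm u)/t$ are bounded in $\bm V_1$ by \eqref{small}. Let $Z=\{\psi_0=0\}\subset\Gamma_C$, a set of positive measure. By compactness of the trace and the Lipschitz bound on $j_\tau'$, the quotients converge weakly along $t_n$ to the unique $\bm z^\iota\in\bm V_1$ with
\[
a(\bm z^\iota,\bm v)+\epsilon\iota\int_Z(z_\tau^\iota)^+v_\tau=\langle\Lambda(\bm 0,\bm u)\bm V,\bm v\rangle\quad\forall\,\bm v\in\bm V_1 .
\]

Let $\bm p\in\bm V_1\setminus\{\bm 0\}$ solve $a(\bm p,\bm v)=\int_Zv_\tau$ for all $\bm v\in\bm V_1$. Its trace on $\Gamma$ is not zero, since otherwise its extension by zero across $\Gamma$ would solve the Lam\'e system and be analytic. So we can choose $\bm h$ and $\bm V$ with $\int_\Gamma(\bm f\cdot\bm p)V_\nu>0$. Since $a(\D\bm u\,\bm V,\bm p)=0$, it follows that $\int_Zz_\tau^0=a(\bm z^0,\bm p)>0$. If $\bm z^0=\bm z^1$, subtracting the two equations would give $(z_\tau^0)^+=0$ on $Z$. Hence $\bm z^0\neq\bm z^1$.

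Thus the material derivative does not exist, even weakly. If $\bm m\in C_c^\infty(\Omega)^2$ satisfies $\int_\Omega\bm m\cdot(\bm z^0-\bm z^1)\ne0$, then $\int_{\Omega_\theta}\bm m\cdot\hat{\bm u}^\theta$ has no Eulerian derivative in the direction $\bm V$. For $\psi_0\equiv0$, (H2) holds and the state is degenerate. For $\psi_0\not\equiv0$, the state is nondegenerate and $\bm f$ is $C^\infty$. So neither nondegeneracy nor analyticity can be dropped from Theorem \ref{thm1}. The example also shows that the weak convergence of difference quotients used in \cite[Section 3]{TFZ} holds in general only along subsequences. By Remark \ref{energy}, the energy formula there is nevertheless correct.
\end{exam}

\section{Conclusions}\label{sec6}
For plane contact along segments, with a homogeneous isotropic material and an analytic body force near the contact boundary, roughness of the friction law does not prevent $C^1$ dependence on the shape. At nondegenerate solutions with injective linearization, general functionals have continuous gradients given by a linear adjoint problem, and regularized gradients converge to them. The proof uses translation invariance along $\Gamma_C$ and planar topology. We do not know whether Theorem \ref{thm1} extends to curved analytic contact boundaries or to three dimensions.

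\appendix
\renewcommand{\thelem}{A.\arabic{lem}}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Lower semicontinuity of the linearized friction term}
We use two more facts from \cite[Sections 5.2 and 6.2]{AH}. Lipschitz images of polar sets are polar. For an $H^1$ function on a half-plane, q.e.\ boundary point is an $L^2$ Lebesgue point of both the function and its trace, the value being that of the quasi-continuous representative.

\begin{lem}\label{lsc}
Let $\phi_n=\phi$ and let $G$ be an ordinary rectangle. Suppose that $\psi_n\wto\psi$ in $H^1(G)$, that all $\psi_n$ vanish outside $[-l',l']\times[0,l']$ for some $l'<l$, and that $Q(\psi)<\infty$. Then $Q(\psi)\le\liminf Q_n(\psi_n)$.
\end{lem}
\begin{proof}
Fix $k,\epsilon>0$ and put $h_n=\min(\psi_n^2,k)/(W_n+\epsilon)^3$. These functions are uniformly bounded and converge weakly in $H^1(G)$ to $h=\min(\psi^2,k)/(W+\epsilon)^3$. It suffices to prove
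\begin{equation}\label{goal}
\int hw^2\,dq\le\liminf\int h_nw_n^2\,dq_n .
\end{equation}
Indeed, the integrals on the right are at most $Q_n(\psi_n)$. Since $Q(\psi)<\infty$, the left side increases to $Q(\psi)$ as $k\to\infty$ and $\epsilon\to0$.

We take the slip as independent variable. The map $\Phi_n(x,y)=(U_n(x,y),y)$ is a diffeomorphism of $G$ onto an open subset of the upper half-plane $\R_+^2$. Its Jacobian is $W_n$, and $|(\D\Phi_n)^{-1}|\le C/W_n$. Let $g_n=(h_nW_n^2)\circ\Phi_n^{-1}$, extended by zero, and define $g$ likewise. For each $\delta>0$, the part of ${\rm supp}\,g_n$ in $\{y\ge\delta\}$ is compact in $\Phi_n(G)$. So $g_n\in H^1_{\rm loc}(\R_+^2)$, and
\[
\int_{\R_+^2}g_n^2+|\nabla g_n|^2\le C+C\int_G\frac{|\nabla(h_nW_n^2)|^2}{W_n}\le C .
\]
For $\eta\in C_c(\R^2)$ we have $\int g_n\eta=\int_Gh_nW_n^3\,\eta\circ\Phi_n\to\int g\eta$. Hence $g_n\wto g$ in $H^1(\R_+^2)$.

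Changing variables on horizontal lines and letting $y\to0$ shows that $g_n(s,0)\,ds$ is the image of $h_nw_n^3\,dx$ under $u_{n\tau}$. Thus $g_n(\cdot,0)=0$ q.e.\ outside $I_n=(u_{n\tau}(-l),u_{n\tau}(l))$, and
\[
\int_{u_{n\tau}(x)}^{u_{n\tau}(x')}g_n(s,0)\,ds=\int_x^{x'}h_nw_n^3\,dx\qquad(x<x').
\]
Let $I_n'$ be the set of Lebesgue points of $g_n(\cdot,0)$ in $I_n$ that have exactly one preimage under $u_{n\tau}$. Then $I_n\setminus I_n'$ is polar. Divide the last identity by $u_{n\tau}(x')-u_{n\tau}(x)=\int_x^{x'}w_n$ and let $x'\searrow x$. This gives
\begin{equation}\label{point}
g_n(u_{n\tau}(x),0)=h_n(x)w_n(x)^2\quad\text{for q.e.\ }x\in u_{n\tau}^{-1}(I_n').
\end{equation}
If $w_n(x)>0$, this follows from the Lebesgue property of the traces. If $w_n(x)=0$, the quotient is at most $C\,{\rm ess\,sup}_{(x,x')}w_n^2$, which tends to zero by \eqref{sup}. The same statements hold for $g$.

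Let $m$ be the measure $\phi''$ on $\R$. The functions $u_{n\tau}$ and $q_n$ are continuous and nondecreasing, and $q_n\in\partial\phi(u_{n\tau})$. So for $s<s'$ in $I_n$, the preimage of $(s,s')$ has $dq_n$-measure $\phi'(s'-)-\phi'(s+)$. Hence the image of $dq_n$ under $u_{n\tau}$ equals $m$ on $I_n$. The same holds for $dq$ and $u_\tau$.

Let $X\subset(-l,l)$ be the set where $u_\tau$ has a positive derivative. It equals $\{w>0\}$ up to a polar set. Let $m_0\le m$ be the image of $1_X\,dq$ under $u_\tau$. The set $X$ is a countable union of sets on which $u_\tau$ has a Lipschitz inverse, so $m_0$ vanishes on polar sets. By \eqref{point},
\[
\int g(s,0)\,dm_0=\int hw^2\,dq,\qquad
\int g_n(s,0)\,dm_0\le\int_{I_n'}g_n(s,0)\,dm\le\int h_nw_n^2\,dq_n .
\]
The functional $g\mapsto\int|g(s,0)|\,dm_0$ is convex, and it is lower semicontinuous on $H^1(\R_+^2)$ by Fatou's lemma. It is therefore weakly lower semicontinuous, which proves \eqref{goal}.
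\end{proof}

\end{document}
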